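# Only Priorities Will Do: Classifying the Total Fusion Rules That Couple Knowledge with Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ritsuka and Rudie gave, for one fusion rule with five control decisions, an epistemic formula that both tests whether a decentralized control problem is solvable and tells the supervisors what to do. With knowledge evaluated over strings, we determine all total fusion rules that admit such a formula, for any fixed number $n\ge2$ of supervisors and arbitrary, possibly infinite, decision sets. They are the priority rules with finitely many ranks. For each of them solvability is decidable in polynomial time. For every other total rule, including majority vote among three supervisors, it is undecidable. More generally, take any family of partial or total rules. Unless everything it solves lies within one fixed level of the Kumar–Takai inference hierarchy, no algorithm can distinguish the problems it solves with finite-state supervisors from the problems that no rule can solve.

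**Keywords:** Discrete-Event Systems · Supervisory Control · Epistemic Logic · Fusion Rules · Undecidability

## 1 Introduction

When several supervisors with different observations control one plant, their local decisions must be combined into a single decision. The *fusion rule* that combines them determines which specifications can be enforced. It also determines whether an algorithm can tell that a given specification is enforceable.

Fusion rules have mostly been studied one at a time. The conjunctive rule (Cieslak et al., 1988; Rudie and Wonham, 1992) was followed by disjunctive and mixed rules (Prosser et al., 1997; Yoo and Lafortune, 2002), and then by conditional decisions (Yoo and Lafortune, 2004). Kumar and Takai (2007) placed these in a hierarchy of conditions called $N$-inference-observability.

Ricker and Rudie (2000, 2007) described solvability conditions in epistemic logic. Ritsuka and Rudie (2021) did so for the conditional architecture in such a way that the lines of the condition match the lines of the control policy. They called this *coupling*, and expected that other architectures could be treated likewise.

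Some limits are known. Joint observability, which asks whether the pooled observations determine the correct decision, is undecidable (Tripakis, 2004). Yin (2026) proved that supervisor existence is undecidable for two supervisors under exclusive-or, and attributed this to the failure of monotonicity. It follows from Barceló et al. (2026) that one cannot decide whether two finite-state supervisors exist when the rule may be chosen freely.

This paper finds the boundary between the two groups of results. Fix $n\ge2$ supervisors.

* A total fusion rule, with decision sets of any size, has an epistemic solvability condition if and only if it is a *priority rule*: decisions have finitely many ranks, and the strongest rank issued settles the outcome. For such a rule we give the coupled condition and policy, and a polynomial-time test. For any other total rule, solvability is undecidable (Theorem 3.8).
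* A family of rules, partial or total, admits a decidable test that accepts everything it solves with finite-state supervisors and rejects everything not jointly observable if and only if it stays within a fixed level of the inference hierarchy (Theorem 3.7).

Thus no fusion rule with a decidable solvability problem goes beyond bounded inference. It also follows that majority vote among three supervisors is undecidable although it is monotone, and that one cannot decide whether a specification is $N$-inference-observable for some $N$.

The closest general result is due to Cuvelier and Morvan (2026). They show that the homomorphism problem from automatic structures to a fixed finite target is decidable exactly when the target has finite duality. A rule with finite decision sets is such a target, so their theorem is another source of undecidability results for those rules. It does not list the decidable rules, and does not cover infinite decision sets or infinite families. Moreover, our second result has no analogue for automatic relations, where joint observability is decidable.

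## 2 Preliminaries

We recall the control problem, the epistemic language, and the existing notions of inference-observability.

### 2.1 Discrete-Event Systems

A *plant* $G$ is a deterministic finite automaton over an event set $\Sigma$, generating the prefix-closed language $L(G)$. A subautomaton $E$ gives the legal behaviour. The language $L(E)$ is *controllable* if $L(E)\Sigma_{uc}\cap L(G)\subseteq L(E)$, where $\Sigma_{uc}$ is the set of uncontrollable events. Supervisor $i$ observes through a natural projection $P_i:\Sigma^*\to\Sigma_{i,o}^*$.

### 2.2 Decentralized Control under Arbitrary Fusion Rules

Let $\mathcal N=\{1,\dots,n\}$, with $n\ge2$ fixed. The fused decisions are $\mathsf{en}$ (enable) and $\mathsf{dis}$ (disable). The letter $b$ denotes one of them and $\bar b$ the other.

**Definition 2.1.** A *fusion rule* is a partial function $f:D_1\times\dots\times D_n\to\{\mathsf{en},\mathsf{dis}\}$, where the decision sets $D_i$ are nonempty. It is *total* if it is defined everywhere. We assume neither that the $D_i$ are finite nor that $f$ is computable.

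The Decentralized Supervisory Control and Observation Problem (DSCOP) asks for supervisors whose closed-loop language is $L(E)$. It is solvable exactly when $L(E)$ is controllable and each controllable event can be given the correct fused decision after every legal string at which it is possible (Ritsuka and Rudie, 2021, Section 3.5). We may therefore treat one event at a time.

**Definition 2.2.** An *instance* consists of $G$, $E$, the projections, and an event $\sigma$ controlled by the supervisors in $\mathcal N$. Put
$$L^{\mathsf{en}}=\{s\in L(E): s\sigma\in L(E)\},\qquad L^{\mathsf{dis}}=\{s\in L(E): s\sigma\in L(G)\setminus L(E)\}.$$
Supervisors $h_i:\Sigma_{i,o}^*\to D_i$ *solve* the instance under $f$ if
$$f(h_1(P_1s),\dots,h_n(P_ns))=b\quad\text{for both $b$ and all } s\in L^b .$$
We write $\mathrm{Sol}(f)$ for the class of instances solvable under $f$. We write $\mathrm{Fin}(f)$ for those solvable by *finite-state* supervisors, that is, by finite Moore machines. For a family $\mathcal F$ of rules, $\mathrm{Sol}(\mathcal F)$ and $\mathrm{Fin}(\mathcal F)$ are the corresponding unions.

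Ritsuka and Rudie (2022) observed that instances and rules are objects of the same kind, and that solutions are morphisms between them. We use their idea in the following form.

**Definition 2.3.** A *table* $X$ consists of nonempty sets $V_1,\dots,V_n$ and two relations $X^{\mathsf{en}},X^{\mathsf{dis}}\subseteq V_1\times\dots\times V_n$. A *morphism* $X\to Y$ is an $n$-tuple of maps which, applied coordinatewise, sends $X^b$ into $Y^b$ for both $b$. A *conflict* is a tuple in $X^{\mathsf{en}}\cap X^{\mathsf{dis}}$.

A rule $f$ has the table $X^b=f^{-1}(b)$. An instance has the table $X^b=\{(P_1s,\dots,P_ns):s\in L^b\}$. A solution is a morphism from the table of the instance to that of the rule.

An instance is *jointly observable* if its table has no conflict, and $\mathrm{JO}$ denotes the class of such instances. A table without conflicts is itself a rule. Hence $\mathrm{JO}$ consists exactly of the instances solvable under some rule.

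### 2.3 Epistemic Logic

Formulae are built from the atoms $\mathrm{must}(\mathsf{en})$ and $\mathrm{must}(\mathsf{dis})$ by Boolean connectives and the operators $K_i$. As in Ricker and Rudie (2000), worlds are strings.

**Definition 2.4.** The worlds of an instance are the strings of $L(E)$. Write $s\sim_i s'$ if $P_is=P_is'$. The atom $\mathrm{must}(b)$ holds exactly on $L^b$, and $K_i\phi$ holds at $s$ if $\phi$ holds at every world $s'\sim_i s$. A formula is *valid* in the instance if it holds at every world.

A *knowledge-based policy* gives each supervisor $i$ finitely many formulae $K_i\phi$ and a map from their truth values to $D_i$. The policy does not depend on the instance. On observations outside $P_iL(E)$, the supervisor issues some fixed decision.

**Lemma 2.5.**

1. Validity of a formula in an instance is decidable.
2. A knowledge-based policy yields finite-state supervisors. For a fixed policy and rule, it is decidable whether they solve a given instance.
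3. Suppose $\neg\Phi$ is equivalent to a formula built from atoms and truth constants by $\wedge$, $\vee$ and the operators $\neg K_i\neg$. Then validity of the fixed formula $\Phi$ is decidable in polynomial time.

*Proof.* Let $[\![\phi]\!]$ be the set of worlds satisfying $\phi$. The automaton $E$, with suitable marked states, recognizes the truth set of each atom. Also
$$[\![\neg K_i\neg\phi]\!]=L(E)\cap P_i^{-1}P_i[\![\phi]\!].$$
So all truth sets are effectively regular, which proves (1).

A policy uses finitely many decisions, each on an effectively regular set of observations. Checking it needs only a fixed finite part of $f$ and finitely many emptiness tests. This proves (2).

For (3), use nondeterministic automata. Union adds numbers of states and intersection multiplies them. The operation $P_i^{-1}P_i$ adds no states: make the unobservable transitions silent, then add unobservable self-loops. Thus $[\![\neg\Phi]\!]$ has an automaton of polynomial size, which we test for emptiness. ∎

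### 2.4 Inference-Observability

Following Ritsuka and Rudie (2021), abbreviate
$$\underline e=\mathrm{must}(\mathsf{en}),\quad \underline d=\mathrm{must}(\mathsf{dis}),\quad e=\neg\underline d,\quad d=\neg\underline e,\quad S\phi=\bigvee_iK_i\phi .$$
Within the scope of $K_i$, let $O\phi=\bigvee_{j\ne i}K_j\phi$.

Their rule has the decisions **on**, **off**, **weak on**, **weak off** and **abstain**. The first two override the weak ones, and a default applies if everyone abstains. The rule is undefined when the strongest decisions present disagree. For a single event and a given default, their main theorem reads as follows.

**Proposition 2.6** (Ritsuka and Rudie, 2021). An instance is solvable under the five-decision rule if and only if
$$Se\ \vee\ Sd\ \vee\ S(\underline e\Rightarrow Oe)\ \vee\ S(\underline d\Rightarrow Od)\ \vee\ \phi \tag{1}$$
is valid, where $\phi=e$ for the default $\mathsf{en}$ and $\phi=d$ for the default $\mathsf{dis}$.

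We recover this statement in Remark 3.4. In the original, a world is a plant state together with the supervisors' state estimates, and two legal worlds look alike to a supervisor when its estimates agree. The next example shows why we use strings instead.

**Example 2.7.** Supervisor 1 observes $x_1,x_2,z$ and supervisor 2 observes $y_1,y_2,y_3,z$. The strings $x_1y_2z$ and $x_2y_1z$ lead to one state, where $\sigma$ must be enabled. The strings $x_1y_1z$ and $x_2y_3z$ lead to another, where $\sigma$ must be disabled. The plant generates only the prefixes of these four strings followed by $\sigma$.

The instance is solvable with default $\mathsf{en}$. Supervisor 1 issues **weak off** after $x_1z$. Supervisor 2 issues **on** after $y_2z$ and **off** after $y_3z$. Both abstain otherwise.

However, supervisor 1 has the same state estimate after $x_1z$ as after $x_2z$. So $x_1y_1z$ and $x_2y_1z$ lead to state-based worlds that look alike to both supervisors and require opposite decisions. The first four disjuncts of (1) fail at both worlds, and no default suits both. On state-based worlds, therefore, (1) is not necessary for solvability.

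Higher levels of inference come from an iteration of Kumar and Takai (2007). We state it for tables, so that it applies to rules as well as instances.

**Definition 2.8.** For a table $X$, put $X_0^b=X^b$ and
$$X_{k+1}^b=\{x\in X_k^b:\text{ for every $i$ there is } y\in X_k^{\bar b}\text{ with }y_i=x_i\}.$$
The *depth* of $X$ is the least $m$ such that $X_m^{\mathsf{en}}$ or $X_m^{\mathsf{dis}}$ is empty, and is $\infty$ if there is no such $m$. An instance is *$N$-inference-observable* if its depth is at most $N+1$.

We use three simple facts.

* A morphism $X\to Y$ sends $X_k^b$ into $Y_k^b$, by induction on $k$. So an instance solvable under $f$ has depth at most that of $f$.
* A conflict survives every step. So an instance of finite depth is jointly observable.
* For given $N$, $N$-inference-observability is decidable. Indeed, the sets $L_k^b$ of strings in $L^b$ whose observation tuples lie in $X_k^b$ satisfy $L_{k+1}^b=L_k^b\cap\bigcap_iP_i^{-1}P_iL_k^{\bar b}$, so they are effectively regular.

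## 3 Extending the Coupling to Its Limit

Section 3.1 shows that the rules of finite depth are those whose decisions can be ranked. Section 3.2 derives a coupled condition and policy for every total rule of this kind. Sections 3.3 and 3.4 construct one family of instances that is hard for all rules of large depth at once. Section 3.5 combines these results.

### 3.1 Ranking the Decisions

**Definition 3.1.** A *ranking* of a table $X$ with *outcomes* $b_1,\dots,b_{m+1}$ consists of maps $\rho_i:V_i\to\{1,\dots,m+1\}$ such that, with $\rho(x)=\min_i\rho_i(x_i)$,
$$x\in X^b\implies b_{\rho(x)}=b .$$
A *priority rule* is a total rule whose table has a ranking.

Rank 1 is the strongest. Priority rules are decision lists (Rivest, 1987) in which each test examines one supervisor's decision. A partial rule with a ranking extends to the priority rule $x\mapsto b_{\rho(x)}$.

The following lemma is essentially the solvability theorem of Kumar and Takai (2007), restated for tables.

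**Lemma 3.2.** If $X$ has a ranking with outcomes $b_1,\dots,b_{m+1}$, then $X_m^{\bar b_{m+1}}=\emptyset$. The converse holds when the outcomes alternate. In particular, $X$ has depth at most $m$ if and only if it has a ranking with $m+1$ outcomes.

*Proof.* ($\Rightarrow$) We show by induction on $k\le m$ that $\rho(x)>k$ for all $x\in X_k^b$ and both $b$. This is clear for $k=0$. Suppose $k<m$, $x\in X_{k+1}^b$ and $\rho(x)=k+1$, the minimum being attained at $i$. Choose $y\in X_k^{\bar b}$ with $y_i=x_i$. Then $\rho(y)\le k+1$, and the induction hypothesis gives equality. Hence $b=b_{k+1}=\bar b$, a contradiction. So all tuples of $X_m^b$ have rank $m+1$, and $X_m^b$ is empty unless $b=b_{m+1}$.

($\Leftarrow$) Let $\rho_i(v)$ be the least $t\in\{1,\dots,m\}$ such that $v$ is not the $i$th entry of any tuple in $X_{t-1}^{\bar b_t}$. If there is no such $t$, let $\rho_i(v)=m+1$.

Take $x\in X^b$, put $r=\rho(x)$, and suppose that $b_r=\bar b$. Then $x\notin X_{r-1}^b$. For $r\le m$ this follows from the definition of the ranks, and for $r=m+1$ from the hypothesis. So $r\ge2$, and $x\in X_k^b\setminus X_{k+1}^b$ for some $k\le r-2$. For some $i$, therefore, $x_i$ is not the $i$th entry of any tuple in $X_k^{\bar b}$, a set that contains $X_{r-2}^{\bar b}$. Since $b_{r-1}=b$, we get $\rho_i(x_i)\le r-1$, a contradiction. ∎

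### 3.2 Coupling Knowledge with Priorities

Let $f$ be a priority rule. We may assume that every supervisor has a decision of the last rank $m+1$. To arrange this, truncate all ranks at $\min_i\max_a\rho_i(a)$, which leaves $\rho$ unchanged on tuples. A decision of the last rank plays the role of abstention.

Let $\mathcal N_t$ be the set of supervisors that have a decision of rank $t$. Put $\theta_0=\mathbf{false}$ and, for $1\le t\le m$,
$$\kappa_{i,t}=K_i\big(\mathrm{must}(\bar b_t)\Rightarrow\theta_{t-1}\big),\qquad \theta_t=\theta_{t-1}\vee\bigvee_{i\in\mathcal N_t}\kappa_{i,t}.$$
The formula $\kappa_{i,t}$ says that supervisor $i$ knows that, if $b_t$ is wrong, a stronger decision will be issued. The condition is
$$\Phi_f=\theta_m\vee\neg\mathrm{must}(\bar b_{m+1}). \tag{2}$$
The policy has one line for each disjunct of the condition:

> Supervisor $i$ issues a fixed decision of rank $t$, for the least $t\le m$ such that $i\in\mathcal N_t$ and $\kappa_{i,t}$ holds. If there is no such $t$, it issues a fixed decision of rank $m+1$.

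**Proposition 3.3.** An instance is solvable under the priority rule $f$ if and only if $\Phi_f$ is valid in it. In that case the policy above solves it. Hence $\mathrm{Sol}(f)=\mathrm{Fin}(f)$, and for fixed $f$ this class is decidable in polynomial time.

*Proof.* ($\Rightarrow$) Fix a solution, and let $r(s)$ be the least rank issued at the world $s$. We show by induction on $t\le m$ that $r(s)\le t$ implies $\theta_t$ at $s$. The case $t=0$ is vacuous. For the step it suffices to treat $r(s)=t$.

Let supervisor $i$ issue a decision of rank $t$ at $s$, so that $i\in\mathcal N_t$. It issues the same decision at every $s'\sim_i s$, so $r(s')\le t$. If $\mathrm{must}(\bar b_t)$ holds at $s'$, correctness forces $r(s')<t$, and so $\theta_{t-1}$ holds at $s'$. Thus $\kappa_{i,t}$, and with it $\theta_t$, holds at $s$.

Finally, if $r(s)=m+1$, the fused decision is $b_{m+1}$, so $\mathrm{must}(\bar b_{m+1})$ fails at $s$. Hence $\Phi_f$ is valid.

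($\Leftarrow$) Let the supervisors follow the policy, and take $s\in L^b$. If $\theta_m$ holds at $s$, let $t$ be least such that $\theta_t$ holds there. Then the least rank issued is $t$. Some $\kappa_{i,t}$ holds at $s$, while $\theta_{t-1}$ fails. Since $s\sim_i s$, the atom $\mathrm{must}(\bar b_t)$ fails at $s$, so $b=b_t$. If $\theta_m$ fails at $s$, every supervisor issues rank $m+1$, and (2) gives $b=b_{m+1}$.

The remaining claims follow from Lemma 2.5. Its third part applies because $\neg\kappa_{i,t}$ is equivalent to $\neg K_i\neg(\mathrm{must}(\bar b_t)\wedge\neg\theta_{t-1})$. ∎

**Remark 3.4.** Proposition 2.6 is a special case. Take the default $\mathsf{en}$, the other default being symmetric. Replacing **off** by **weak off** and **weak on** by **abstain** preserves every defined value of the five-decision rule. That rule therefore solves the same instances as its restriction to **on**, **weak off** and **abstain**. This restriction is a priority rule with outcomes $\mathsf{en},\mathsf{dis},\mathsf{en}$, for which (2) becomes
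$$Se\ \vee\ S(\underline e\Rightarrow Se)\ \vee\ e .$$

This formula and (1) both hold wherever $e$ does. At a world where $e$ fails, $S(\underline d\Rightarrow Od)$ implies $Sd$, which implies $S(\underline e\Rightarrow Oe)$. Also $K_ie$ fails throughout the $\sim_i$-class of that world, so $Oe$ and $Se$ agree on that class. Hence the two formulae are equivalent.

### 3.3 Ordering Chains of Inference

A *chain* of length $|p|=k\ge0$ is a word
$$p=i_0\,b_1\,i_1\cdots b_k\,i_k$$
of supervisors and fused decisions, in which consecutive supervisors differ and consecutive fused decisions differ. Its *owner* is $i_k$. Informally, $i_0$ considers a world that requires $b_1$, in which $i_1$ considers a world that requires $b_2$, and so on.

The chain is *$b$-open* if $k=0$ or $b_k\ne b$. The *$b$-star* of a $b$-open chain $q$ with owner $i$ is
$$\{q\}\cup\{qbj:j\ne i\}.$$
A chain that is not $b$-open has the form $qbj$ for a unique $b$-open $q$. So for each $b$, the $b$-stars partition the chains. Each star has exactly one member with each owner.

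We need to list the chains in a way that respects both partitions. We use the classical theorem that every free group has a linear order invariant under multiplication (Clay and Rolfsen, 2016, Chapter 3).

**Lemma 3.5.** There are linear orders on the chains owned by $i$, for each $i$, and on the $b$-stars, for each $b$, with the following property. For all $i$ and $b$, the map that sends a $b$-star to its member owned by $i$ is increasing.

*Proof.* Fix an invariant order on the free group with the $2n$ generators $g_{i,b}$. Put $[p]=1$ if $|p|=0$, and
$$[qbj]=[q]\,g_{i,b}\,g_{j,b}^{-1},\qquad\text{where $i$ owns $q$.}$$
The conditions defining a chain make the resulting group word reduced. So $[p]$ and the owner of $p$ determine $p$. Order the chains with a given owner by $[p]$.

As $p$ ranges over a $b$-star, with $j$ denoting the owner of $p$, the element $[p]g_{j,b}$ is constant. Order the $b$-stars by this element. Passing from a star to its member owned by $i$ multiplies the element on the right by $g_{i,b}^{-1}$, which preserves the order. ∎

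### 3.4 Encoding a Computation

We consider deterministic one-tape Turing machines started on a blank tape. A machine halts only in its accepting or rejecting state, and neither is the initial state. It is standard that no decidable set contains all accepting machines and no rejecting machine.

**Proposition 3.6.** From a machine $M$ one can compute an instance $J_M$ with the following properties.

1. If $M$ rejects, then $J_M$ is not jointly observable.
2. If $M$ accepts in $T$ steps, then $J_M\in\mathrm{Fin}(f)$ for every fusion rule $f$ of depth greater than $T$.

In $J_M$ the observable alphabets are pairwise disjoint, $\sigma$ is the only controllable event, and $L(E)$ is controllable.

Informally, each supervisor observes a list of configurations, and the plant relates the lists entry by entry through moves of $M$. This device comes from reductions to Post's correspondence problem. Barceló et al. (2026) use it together with the inseparability of accepting and rejecting machines. Here we also label each configuration with a chain. If $M$ accepts, the labels tell the supervisors what to issue. If $M$ rejects, Lemma 3.5 arranges the lists so that they require both fused decisions.

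*Proof.* Write a configuration as a word that gives the tape contents, with the state inserted before the scanned cell. A move $c\vdash c'$ may add a blank cell but never removes a cell, so $c'$ is at least as long as $c$. Let $c_0$ be the initial configuration. Chains, configurations and the separator $\#$ use disjoint alphabets, whose union we call $\Delta$.

*The relations.* A *block* is a word $p\,c\,\#$, where $p$ is a chain and $c$ is a configuration. A *$b$-column* is an $n$-tuple of words of one of the following two kinds, where $q$ is a $b$-open chain with owner $i$.

* A *full* column has $q\,c\,\#$ in coordinate $i$ and $qbj\,c'\,\#$ in each coordinate $j\ne i$, for some move $c\vdash c'$.
* A *terminal* column has $q\,c\,\#$ in coordinate $i$, for some rejecting configuration $c$, and the empty word elsewhere.

A full column is *initial* if $|q|=0$ and $c=c_0$. Let $R^b$ consist of the coordinatewise concatenations of finite sequences of $b$-columns in which at least one column is initial.

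Each $R^b$ is effectively *rational*, meaning that it is given by a regular expression over $n$-tuples of words. To see this, fix $i$ and $b$. The full columns form the concatenation of four relations:

1. the tuples $(q,\dots,q)$, with $q$ in the regular set of $b$-open chains owned by $i$;
2. the single tuple with $\varepsilon$ in coordinate $i$ and $bj$ in each coordinate $j\ne i$;
3. the tuples with $c$ in coordinate $i$ and $c'$ elsewhere, where $c\vdash c'$;
4. the single tuple $(\#,\dots,\#)$.

The third relation is rational because a move rewrites a bounded factor and copies the rest. Terminal columns have a regular language in one coordinate and are empty in the others. There are finitely many initial columns. If $C$ is the set of all $b$-columns and $A$ is the set of initial ones, then $R^b=C^*AC^*$.

*The instance.* Give each supervisor a private copy of $\Delta$ as its observable alphabet. In an expression for $R^b$, replace each tuple $(u_1,\dots,u_n)$ by the word $u_1\cdots u_n$, with $u_i$ written in the $i$th copy. This gives a regular language $W^b$ whose tuples of projections form $R^b$.

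Add unobservable events $\tau_{\mathsf{en}},\tau_{\mathsf{dis}},\sigma$. Let $L(G)$ and $L(E)$ be the prefix closures of
$$W^{\mathsf{en}}\tau_{\mathsf{en}}\sigma\ \cup\ W^{\mathsf{dis}}\tau_{\mathsf{dis}}\sigma\qquad\text{and}\qquad W^{\mathsf{en}}\tau_{\mathsf{en}}\sigma\ \cup\ W^{\mathsf{dis}}\tau_{\mathsf{dis}},$$
respectively. A product construction makes $E$ a subautomaton of $G$. Let $\sigma$ be the only controllable event. Every illegal string ends in $\sigma$, so $L(E)$ is controllable. Since $L^b=W^b\tau_b$, the table of this instance $J_M$ has the relations $R^b$.

*Proof of (1).* Let $c_0\vdash\dots\vdash c_T$ be the rejecting run, so $T\ge1$. Let $x_i$ be the concatenation of the blocks $p\,c_{|p|}\,\#$ over the finitely many chains $p$ owned by $i$ with $|p|\le T$, in the order of Lemma 3.5. We show that $x=(x_1,\dots,x_n)$ lies in $R^b$ for both $b$.

Fix $b$, and list in increasing order the $b$-stars of the $b$-open chains $q$ with $|q|\le T$.

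* If $|q|<T$, the blocks belonging to the star form a full column, for the move $c_{|q|}\vdash c_{|q|+1}$. This column is initial when $|q|=0$.
* If $|q|=T$, then $q$ is the only member of length at most $T$, and its block forms a terminal column.

Every chain of length at most $T$ occurs in exactly one of these columns. By Lemma 3.5, the chains owned by $i$ occur in increasing order. The concatenation of the columns is therefore $x$. So $x$ is a conflict.

*Proof of (2).* Let $c_0\vdash\dots\vdash c_T$ be the accepting run, and let $X$ be the table of $f$. Write $B_i^k$ for the set of $i$th entries of tuples in $X_k^{\mathsf{en}}\cup X_k^{\mathsf{dis}}$. Each $B_i^T$ is nonempty, because $f$ has depth greater than $T$. By Definition 2.8, if $k\ge1$ and $a\in B_i^k$, then for each $b$ some tuple of $X_{k-1}^b$ has $i$th entry $a$.

We assign a decision $\lambda(p)\in B_i^{T-|p|}$ to each chain $p$ with owner $i$ and $|p|\le T$. For $|p|=0$ the choice is arbitrary. Suppose $q$ is $b$-open, has owner $i$ and length $k<T$, and $\lambda(q)$ has been chosen. Choose $y\in X_{T-k-1}^b$ with $y_i=\lambda(q)$, and put $\lambda(qbj)=y_j$ for $j\ne i$. Each chain receives exactly one decision, and
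$$\text{the decisions on the $b$-star of a $b$-open chain $q$ with $|q|<T$ fuse to $b$.} \tag{3}$$

Call a block $p\,c\,\#$ *good* if $|p|\le T$ and $c$ reaches $c_T$ in exactly $T-|p|$ moves. There are finitely many good blocks, since such a $c$ is no longer than $c_T$. We need three further facts.

* The blocks of an initial column are good.
* The block of a terminal column is not good, since a rejecting configuration cannot reach $c_T$.
* In a full column, either all blocks are good or none is. Indeed, suppose $q\,c\,\#$ is good and $c\vdash c'$. Then $c\ne c_T$, so $|q|<T$, and by determinism $c'$ reaches $c_T$ in $T-|q|-1$ moves. Conversely, if $qbj\,c'\,\#$ is good, then so is $q\,c\,\#$.

Supervisor $i$ cuts its observation after each $\#$, finds the first good block $p\,c\,\#$ whose chain it owns, and issues $\lambda(p)$. Until it finds one, it issues a fixed decision. This supervisor is finite-state because there are finitely many good blocks.

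Take a tuple in $R^b$ and a factorization of it into $b$-columns that includes an initial column. Some column contains a good block, so consider the first one that does. This column is full, all its blocks are good, and its chains form the $b$-star of some $q$ with $|q|<T$. Every supervisor takes its decision from this column. By (3), the fused decision is $b$. ∎

### 3.5 Completing the Classification

We first treat arbitrary families, from which the rule may be chosen to suit the plant.

**Theorem 3.7.** Let $\mathcal F$ be any family of partial or total fusion rules for $n\ge2$ supervisors, with arbitrary decision sets. The following are equivalent.

1. There is a decidable class $\mathcal D$ of instances with $\mathrm{Fin}(\mathcal F)\subseteq\mathcal D\subseteq\mathrm{JO}$.
2. The depths of the rules in $\mathcal F$ have a finite upper bound.
3. For some $m$, every rule in $\mathcal F$ is a restriction of a priority rule with at most $m+1$ ranks.
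4. For some $N$, every instance in $\mathrm{Sol}(\mathcal F)$ is $N$-inference-observable.

In particular, all four statements hold if $\mathrm{Sol}(\mathcal F)$ or $\mathrm{Fin}(\mathcal F)$ is decidable.

*Proof.* (1)$\Rightarrow$(2). Suppose there is no finite bound. If $M$ accepts in $T$ steps, some rule in $\mathcal F$ has depth greater than $T$, so $J_M\in\mathcal D$ by Proposition 3.6. If $M$ rejects, then $J_M\notin\mathrm{JO}$, so $J_M\notin\mathcal D$. The decidable set $\{M:J_M\in\mathcal D\}$ then separates accepting from rejecting machines, which is impossible.

(2)$\Leftrightarrow$(3). This is Lemma 3.2.

(2)$\Rightarrow$(4). An instance solvable under $f$ has depth at most that of $f$.

(4)$\Rightarrow$(1). Let $\mathcal D$ be the class of $N$-inference-observable instances.

The last assertion holds because $\mathrm{Fin}(\mathcal F)\subseteq\mathrm{Sol}(\mathcal F)\subseteq\mathrm{JO}$. ∎

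The classification of total rules now follows.

**Theorem 3.8.** Let $f$ be a total fusion rule for $n\ge2$ supervisors, with arbitrary decision sets. Let $\mathcal C$ be either $\mathrm{Sol}(f)$ or $\mathrm{Fin}(f)$. The following are equivalent.

1. $f$ is a priority rule.
2. Some epistemic formula is valid in exactly the instances of $\mathcal C$.
3. Some knowledge-based policy solves every instance of $\mathcal C$ under $f$.
4. $\mathcal C$ is decidable in polynomial time.
5. $\mathcal C$ is decidable.
6. Some decidable class contains $\mathrm{Fin}(f)$ and is contained in $\mathrm{JO}$.

When these hold, $\mathrm{Sol}(f)=\mathrm{Fin}(f)$, and the formula and policy can be taken to be the coupled pair of Section 3.2.

*Proof.* Proposition 3.3 shows that (1) implies (2), (3), (4) and the final assertion. Statement (4) implies (5), and so does (2), by Lemma 2.5. Statement (5) implies (6), with $\mathcal C$ as the class.

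If (3) holds, consider the class of instances that the policy solves. It contains $\mathrm{Fin}(f)$, lies in $\mathrm{JO}$, and is decidable by Lemma 2.5. This gives (6).

Finally, if (6) holds, Theorem 3.7 applied to $\{f\}$ shows that $f$ has finite depth. By Lemma 3.2 it has a ranking. Being total, it is a priority rule. ∎

The instances $J_M$ are controllable and have a single controllable event, so the negative statements hold for DSCOP itself. They concern the *existence* of supervisors. Checking prescribed finite-state supervisors, such as ones that report their state estimates, remains decidable under any fixed finite rule.

## 4 Using the Classification to Assess Architectures

For a total rule with finite decision sets, the criterion is easy to apply. Run the iteration of Definition 2.8 on the rule's own table until it stabilizes. Solvability under the rule is decidable exactly when one of the two relations has become empty.

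**Example 4.1.** Three supervisors vote 0 or 1, and the event is enabled when $a_1\vee(a_2\wedge a_3)$ is true. Give rank 1 to the vote $a_1=1$, rank 2 to the votes $a_2=0$ and $a_3=0$, and rank 3 to the other votes. This is a ranking with outcomes $\mathsf{en},\mathsf{dis},\mathsf{en}$. By Proposition 3.3, the solvability condition is
$$K_1e\ \vee\ K_2(\underline e\Rightarrow K_1e)\ \vee\ K_3(\underline e\Rightarrow K_1e)\ \vee\ e .$$

Now change the value at $(1,0,0)$ to $\mathsf{dis}$. The result is majority vote. Each vote of each supervisor now occurs with both outcomes, so the iteration removes nothing and the depth is infinite. Changing one entry has made solvability undecidable, and no epistemic formula characterizes it.

The same argument applies to $k$-out-of-$n$ voting for $1<k<n$, so monotonicity does not ensure decidability. Applied to exclusive-or, it recovers the undecidability of the control problem of Yin (2026).

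Call a rule *symmetric* if all decision sets are equal and permuting the arguments does not change its value. For symmetric total rules, the conditions of Kumar and Takai turn out to be the only decidable ones.

**Corollary 4.2.** Let $f$ be total and symmetric, and suppose that $\mathrm{Sol}(f)$ or $\mathrm{Fin}(f)$ is decidable. Then there are $m$ and $b$ such that an instance with table $X$ is solvable under $f$ if and only if $X_m^b=\emptyset$.

*Proof.* By Theorem 3.7, $f$ has finite depth. By symmetry, the construction in Lemma 3.2 gives every supervisor the same rank map. Delete the unused ranks, and merge consecutive ranks with equal outcomes. The outcomes $b_1,\dots,b_{m+1}$ now alternate, and every supervisor has a decision of every rank. Since $f$ is total, an instance is solvable under $f$ exactly when its table has a ranking with these outcomes. By Lemma 3.2, this means $X_m^{\bar b_{m+1}}=\emptyset$. ∎

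The case $m=1$ gives the conjunctive and disjunctive architectures. The case $m=2$ gives the conditional architecture with its two defaults.

One might hope to go further by leaving the level of inference unspecified. This too is undecidable.

**Corollary 4.3.** For each $n\ge2$, it is undecidable whether an instance is $N$-inference-observable for some $N$. No computable function of the size of the instance bounds the least such $N$ when one exists.

*Proof.* Let $f_r$ give supervisors 1 and 2 the decisions $0,\dots,r$, and give any other supervisor a single decision. Let it enable exactly when $a_1\ge a_2$. It is a priority rule: take $\rho_1(a)=2(r-a)+1$ and $\rho_2(a)=2(r-a)+2$, give the other supervisors rank $2r+2$, and let the odd ranks enable. So each $f_r$ has finite depth.

Every tuple with $a_1,a_2\in[k,r-k]$ survives $k$ steps of the iteration. This follows by induction on $k$. The pairs $(a_1,a_1)$ and $(a_1,a_1+1)$ witness both outcomes for supervisor 1 and for supervisors $3,\dots,n$. The pairs $(a_2,a_2)$ and $(a_2-1,a_2)$ do so for supervisor 2. For $r=2k+1$, both $(k,k)$ and $(k,k+1)$ survive $k$ steps, so $f_{2k+1}$ has depth greater than $k$.

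The class of instances of finite depth contains every $\mathrm{Fin}(f_r)$ and lies in $\mathrm{JO}$. By Theorem 3.7 it is undecidable. A computable bound on $N$ would decide it. ∎

## 5 Conclusion

Among total fusion rules, knowledge can be coupled with action exactly for the priority rules. The same rules are those for which supervisor existence is decidable, and for each of them it is decidable in polynomial time. For total rules, then, epistemic logic expresses every solvability condition that an algorithm can check.

For partial rules and for families of rules, bounded depth is necessary for decidability, even with infinite decision sets. We have not claimed that it is sufficient, since the requirement to avoid undefined combinations is a further constraint on the supervisors. A partial rule of finite depth can, however, always be completed to a priority rule, which solves every problem that the partial rule solves.
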